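\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Om}{\Omega}

\title{\textbf{A short proof of the M\"unch--Souza theorems on mixed formulations for $L^2$-weighted controls of the heat equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the three mixed formulations introduced by M\"unch and Souza for the distributed control of minimal weighted $L^2$-norm of the linear heat equation. Two treat the penalized problem; the third treats the null control problem, with a bounded weight on the constraint. We prove the three well-posedness theorems by one short argument. Green's formula shows that the multiplier has to be the weighted controlled state, and the Riesz theorem gives the adjoint variable. The Babu\v{s}ka--Brezzi theory and solutions by transposition are not needed, and the inf-sup condition comes out as a corollary. In the null control case, the classical null controllability theorem replaces the weighted Carleman inequality, so the weights no longer have to be dominated by Carleman weights. With one more estimate, the argument also covers the unbounded weights, depending on time only, of M\"unch and Souza's experiments.
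\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)-} 35K20, 49K20, 93B05

\tableofcontents

\section{Introduction. The control problem and its mixed formulations}

Throughout, $\Om$ is a bounded connected open subset of $\mathbb{R}^N$ with $C^2$ boundary, $\omega\subset\Om$ is open and nonempty, and $T>0$. We write $Q_\tau=\Om\times(0,\tau)$, $q_\tau=\omega\times(0,\tau)$ and $\Sigma_\tau=\partial\Om\times(0,\tau)$. Without subscript, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Om)$. Given a symmetric, uniformly positive definite matrix $c$ with entries in $C^1(\overline\Om)$ and a potential $d\in L^\infty(Q_T)$, we set
\[
A:=-\nabla\cdot(c\nabla\,\cdot\,),\qquad L:=\partial_t+A+d,\qquad L^\star:=-\partial_t+A+d .
\]
The \emph{state} associated with $y_0\in L^2(\Om)$ and a control $v\in L^2(q_T)$ is the weak solution of
\begin{equation}\label{heat}
Ly=v\,1_\omega\ \text{ in } Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0 .
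\end{equation}
For a weight $\rho_0$ and $\eps\ge0$, one looks for the control that minimizes
\begin{equation}\label{cost}
J_\eps(y,v):=\frac12\|\rho_0v\|^2_{L^2(q_T)}+\frac1{2\eps}\|y(T)\|^2 .
\end{equation}
When $\eps=0$, the last term is replaced by the constraint $y(T)=0$. That this constraint can be met is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}.

The Hilbert Uniqueness Method \cite{Lions,CGL,Boyer} obtains the optimal control by minimizing a conjugate functional over the solutions of $L^\star\ph=0$. M\"unch and Souza \cite{MS}, building on \cite{FCM} and on the work \cite{CM} for the wave equation, impose $L^\star\ph=0$ through a Lagrange multiplier. They obtain three mixed formulations. Their Theorems 2.1, 2.2 and 2.3 state that each one is well-posed, that its solution is the saddle point of a Lagrangian, and that the multiplier gives the controlled state.

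The proof in \cite{MS} is carried out once for each formulation. An inf-sup condition is established by constructing and estimating a test function. Brezzi's theorem \cite{BF} then produces a multiplier, which is finally recognized as a solution of \eqref{heat} by transposition. For $\eps=0$, the continuity of the right-hand side is drawn from a weighted Carleman inequality, and this restricts the weights. The inf-sup route is also taken for related formulations in \cite{MS2,FCMS}, while \cite{FCMoS} truncates a weight and uses convex duality.

Here we reverse the order. Since the multiplier is to be the state, we define it as the state and check the equations. The check is a single identity, \eqref{key} below, which gives existence, uniqueness and the meaning of the multiplier for all three formulations. The ingredients are classical. Pairing Green's formula with the Riesz theorem is the mechanism of the Hilbert Uniqueness Method, and the interpretation of the multiplier is that of \cite{MS}. We also use the familiar device of reaching zero before the weights blow up.

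For $\eps>0$ the proof uses no result of control theory. For $\eps=0$ it uses null controllability in its unweighted form. This follows from the Carleman inequality quoted in \cite{MS}, and it is necessary, because the theorem with weights equal to $1$ implies it.

Section \ref{s2} contains the theorem and its proof. Section \ref{s3} is a complement, not needed for that proof, on unbounded constraint weights, a case left open in \cite[Remark 1]{MS}. Section \ref{s4} lists what remains uncovered, and the Appendix recalls a standard density property.

\section{Control of minimal weighted $L^2$-norm: one proof for three formulations}\label{s2}

\subsection{Classical facts on the state equation}

We use the spaces
\begin{align*}
Y&:=L^2(0,T;H^1_0(\Om))\cap H^1(0,T;H^{-1}(\Om))\subset C([0,T];L^2(\Om)),\\
X&:=L^2(0,T;H^2(\Om)\cap H^1_0(\Om))\cap H^1(0,T;L^2(\Om))\subset C([0,T];H^1_0(\Om)).
\end{align*}
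By the basic existence and regularity theory (\cite{LM}, \cite[Chapter III]{LSU}), each of the maps $y\mapsto(Ly,y(0))$ and $\psi\mapsto(L^\star\psi,\psi(T))$ is an isomorphism
\begin{equation}\label{iso}
Y\to L^2(0,T;H^{-1}(\Om))\times L^2(\Om)\qquad\text{and}\qquad X\to L^2(Q_T)\times H^1_0(\Om).
\end{equation}
Testing \eqref{heat} with $\psi\in X$ gives Green's formula
\begin{equation}\label{green}
\iint_{q_T}v\,\psi+(y_0,\psi(0))=\iint_{Q_T}y\,L^\star\psi+(y(T),\psi(T)).
\end{equation}
The next result is used only when $\eps=0$.

\begin{proposition}[\cite{FI}; see also \cite{IY}]\label{null}
For every $\tau\in(0,T]$ there is $C>0$ such that each $y_0\in L^2(\Om)$ admits a control $u\in L^2(q_\tau)$, with $\|u\|_{L^2(q_\tau)}\le C\|y_0\|$, whose state vanishes at time $\tau$.
\end{proposition}

\subsection{Mixed formulation}

Let $\mathcal R$ be the set of continuous functions on $Q_T$ that have a positive lower bound and are bounded on $Q_\tau$ for each $\tau<T$. Fix $\eps\ge0$, $\eta>0$ and $\rho_0\in\mathcal R$. The multiplier space $\Lambda$ and the constraint weight $\rho$ are
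\begin{equation}\label{cases}
\Lambda=L^2(Q_T),\ \ \rho\in\mathcal R\cap L^\infty(Q_T),\qquad\text{or}\qquad \Lambda=L^2(0,T;H^1_0(\Om)),\ \ \rho=1 .
\end{equation}
In both cases, \eqref{iso} shows that every state satisfies
\begin{equation}\label{energy}
\|\rho y\|_\Lambda\le C\|y_0\|+M\|\rho_0v\|_{L^2(q_T)},
\end{equation}
with $M$ proportional to $\sup\rho/\inf\rho_0$. The boundedness of $\rho$ will be used only through \eqref{energy}.

For $\ph,\psi\in X$ and $\lambda\in\Lambda$, set
\begin{gather*}
a(\ph,\psi):=\iint_{q_T}\rho_0^{-2}\ph\,\psi+\eps(\ph(T),\psi(T)),\\
b(\psi,\lambda):=-\iint_{Q_T}\rho^{-1}\lambda\,L^\star\psi,\qquad l(\psi):=-(y_0,\psi(0)).
\end{gather*}
Define $B\psi\in\Lambda$ by $(B\psi,\lambda)_\Lambda=b(\psi,\lambda)$, and let $\Phi$ be the (separated) completion of $X$ for
\begin{equation}\label{scalar}
(\ph,\psi)_\Phi:=a(\ph,\psi)+\eta\,(B\ph,B\psi)_\Lambda .
\end{equation}
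The forms $a$ and $b$, the operator $B$, and the maps $\ph\mapsto\rho_0^{-1}\ph\in L^2(q_T)$ and $\ph\mapsto\eps\ph(T)\in L^2(\Om)$ extend to $\Phi$ by continuity. We put $W:=\ker B$.

The mixed formulation asks for $(\ph,\lambda)\in\Phi\times\Lambda$ such that
\begin{equation}\label{mixed}
\left\{\begin{aligned}
a(\ph,\psi)+b(\psi,\lambda)&=l(\psi)&&\forall\psi\in\Phi,\\
b(\ph,\mu)&=0&&\forall\mu\in\Lambda .
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{main}
Let $\eps\ge0$, $\eta>0$, $\rho_0\in\mathcal R$, and let $(\Lambda,\rho)$ be as in \eqref{cases}. For every $y_0\in L^2(\Om)$, the form $l$ extends continuously to $\Phi$ and the following holds.
\begin{enumerate}
\item[(i)] Problem \eqref{mixed} has exactly one solution, and $\|\ph\|_\Phi+\|\lambda\|_\Lambda\le C\|y_0\|$ with $C$ independent of $y_0$.
\item[(ii)] This solution is the only saddle point on $\Phi\times\Lambda$ of
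\[
\mathcal L(\psi,\mu):=\tfrac12a(\psi,\psi)+b(\psi,\mu)-l(\psi).
\]
\item[(iii)] $\ph$ is the only minimizer of $J^\star(\psi):=\frac12a(\psi,\psi)-l(\psi)$ over $W$. The function $y=\rho^{-1}\lambda$ is the weak solution of \eqref{heat} for $v=\rho_0^{-2}\ph$, and $y(T)=-\eps\ph(T)$; in particular $y(T)=0$ if $\eps=0$.
\end{enumerate}
\end{theorem}

The theorems of \cite{MS} are the following cases.
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
Theorem 2.1 of \cite{MS} & $\eps>0$ & $\Lambda=L^2(Q_T)$ & $\rho=1$\\
Theorem 2.2 of \cite{MS} & $\eps>0$ & $\Lambda=L^2(0,T;H^1_0(\Om))$ & $\rho=1$\\
Theorem 2.3 of \cite{MS} & $\eps=0$ & $\Lambda=L^2(Q_T)$ & $\rho\in\mathcal R\cap L^\infty(Q_T)$\\
\hline
\end{tabular}
\end{center}
The spaces agree. Indeed, \cite{MS} completes the functions of $C^2(\overline{Q_T})$ that vanish on $\Sigma_T$, and these are dense in $X$ (see the Appendix). In the first and third cases the norm is the same as ours. In the second, both norms are equivalent to that of $Y$, by \eqref{iso}. In the third case, \cite{MS} also assumes that $\rho_0$ and $\rho$ are dominated by Carleman weights, which we do not need.\footnote{The symmetry of $c$ is implicit in \cite{MS}, where $L^\star$ serves as the adjoint of $L$. We have also corrected two misprints. The functional of the second formulation is printed with $Q_T$ in place of $q_T$. In Theorem 2.3 the minimization is printed over $\Phi$ in place of $W$, which would force $\lambda=0$ and $y_0=0$.}

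\subsection{Proof of the theorem: an identity for the residual}

\begin{lemma}\label{cont}
There is $C>0$ such that $|l(\psi)|\le C\|y_0\|\,\|\psi\|_\Phi$ for all $y_0\in L^2(\Om)$ and $\psi\in X$.
\end{lemma}

\begin{proof}
If $z$ is the state associated with $y_0$ and a control $u$, then \eqref{green} reads
\begin{equation}\label{rep}
l(\psi)=\iint_{q_T}(\rho_0u)(\rho_0^{-1}\psi)+b(\psi,\rho z)-(z(T),\psi(T)).
\end{equation}
If $\eps>0$, take $u=0$ and note that $\|\psi(T)\|\le\eps^{-1/2}\|\psi\|_\Phi$. If $\eps=0$, take the control of Proposition \ref{null} for $\tau=T/2$, extended by zero. Then $z(T)=0$, and $\|\rho_0u\|_{L^2(q_T)}\le C\|y_0\|$ because $\rho_0$ is bounded on $Q_{T/2}$. In both cases, by \eqref{iso} and \eqref{energy}, each term on the right of \eqref{rep} is bounded by $C\|y_0\|\,\|\psi\|_\Phi$.
\end{proof}

\begin{lemma}\label{res}
Let $\ph\in\Phi$, and let $y$ be the state associated with $y_0$ and $v=\rho_0^{-2}\ph$.
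\begin{enumerate}
\item[(a)] For $\lambda\in\Lambda$, the first equation of \eqref{mixed} holds if and only if $\lambda=\rho y$ and $y(T)=-\eps\ph(T)$.
\item[(b)] If $a(\ph,\psi)=l(\psi)$ for all $\psi\in W$, then $y(T)=-\eps\ph(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{green}, for all $\psi\in X$ and $\lambda\in\Lambda$,
\begin{equation}\label{key}
a(\ph,\psi)+b(\psi,\lambda)-l(\psi)=\iint_{Q_T}(y-\rho^{-1}\lambda)\,L^\star\psi+\bigl(y(T)+\eps\ph(T),\,\psi(T)\bigr).
\end{equation}
By \eqref{iso}, the pair $(L^\star\psi,\psi(T))$ takes every value in $L^2(Q_T)\times H^1_0(\Om)$. Since $X$ is dense in $\Phi$, this proves (a). For (b), use only the $\psi$ with $L^\star\psi=0$. They belong to $W$, so the left side of \eqref{key} vanishes, and $\psi(T)$ is still arbitrary in $H^1_0(\Om)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The form $l$ is continuous by Lemma \ref{cont}. On the closed subspace $W$, the form $a$ is the scalar product \eqref{scalar}. The Riesz theorem therefore gives exactly one $\ph$ with
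\begin{equation}\label{riesz}
\ph\in W,\qquad a(\ph,\psi)=l(\psi)\quad\forall\psi\in W,
\end{equation}
and $\|\ph\|_\Phi\le C\|y_0\|$. Let $y$ be the state for $v=\rho_0^{-2}\ph$, and set $\lambda:=\rho y$. By \eqref{energy}, $\|\lambda\|_\Lambda\le C\|y_0\|$. By Lemma \ref{res}(b) and then (a), the pair $(\ph,\lambda)$ solves \eqref{mixed}. Conversely, the first component of any solution satisfies \eqref{riesz}, and Lemma \ref{res}(a) then determines the second.

(ii) By \eqref{mixed}, for all $\psi\in\Phi$ and $\mu\in\Lambda$,
\begin{equation}\label{saddle}
\mathcal L(\ph,\mu)=\mathcal L(\ph,\lambda),\qquad \mathcal L(\ph+\psi,\lambda)=\mathcal L(\ph,\lambda)+\tfrac12a(\psi,\psi).
\end{equation}
So $(\ph,\lambda)$ is a saddle point. At any saddle point both partial derivatives of $\mathcal L$ vanish, and this is \eqref{mixed}.

(iii) For $\psi\in W$, \eqref{saddle} becomes $J^\star(\ph+\psi)=J^\star(\ph)+\frac12\|\psi\|^2_\Phi$. The assertions on $y$ were obtained in (i).
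\end{proof}

\begin{remark}
The pair $(y,v)$ minimizes \eqref{cost}. Indeed, let $(z,u)$ be any admissible pair of finite cost. Identity \eqref{rep} extends by density to $\psi=\ph$, and the Cauchy--Schwarz inequality gives $a(\ph,\ph)=l(\ph)\le(2J_\eps(z,u))^{1/2}a(\ph,\ph)^{1/2}$. On the other hand, $a(\ph,\ph)=2J_\eps(y,v)$ by (iii).
\end{remark}

\subsection{A by-product: the inf-sup property}

Lemma \ref{res} also gives well-posedness for arbitrary right-hand sides.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, replace the right-hand sides of \eqref{mixed} by $F(\psi)$ and $(g,\mu)_\Lambda$, where $F\in\Phi'$ and $g\in\Lambda$. There is still exactly one solution, and it depends continuously on $(F,g)$. Moreover, with $M$ as in \eqref{energy},
\begin{equation}\label{infsup}
\inf_{\mu\in\Lambda\setminus\{0\}}\ \sup_{\psi\in\Phi\setminus\{0\}}\frac{b(\psi,\mu)}{\|\psi\|_\Phi\|\mu\|_\Lambda}\ge(\eta+M^2)^{-1/2}.
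\end{equation}
\end{corollary}

\begin{proof}
Uniqueness is Theorem \ref{main} with $y_0=0$. Suppose first that $g=0$, and write $F=(\ph+\xi,\cdot)_\Phi$ with $\ph\in W$ and $\xi\perp W$. Let $y$ be the state for $y_0=0$ and $v=\rho_0^{-2}\xi$. Since $a(\xi,\cdot)$ vanishes on $W$, Lemma \ref{res} gives $a(\xi,\cdot)=-b(\cdot,\rho y)$ on $\Phi$. By \eqref{scalar},
\[
F=a(\ph,\cdot)+b(\cdot,\lambda),\qquad\lambda:=\eta B\xi-\rho y .
\]
Thus $(\ph,\lambda)$ is the solution. It satisfies $\|\ph\|_\Phi\le\|F\|_{\Phi'}$ and
\[
\|\lambda\|_\Lambda\le\eta\|B\xi\|_\Lambda+M\,a(\xi,\xi)^{1/2}\le(\eta+M^2)^{1/2}\|F\|_{\Phi'} .
\]
For $F=b(\cdot,\mu)$ the solution is $(0,\mu)$, so this bound is \eqref{infsup}. Finally, \eqref{infsup} says that $BB^*$ is coercive on $\Lambda$. The case of a general $g$ reduces to $g=0$ by subtracting $B^*(BB^*)^{-1}g$ from the first unknown.
\end{proof}

\section{The limit case $\eps=0$: a constraint weight that blows up}\label{s3}

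The experiments of \cite{MS} for $\eps=0$ use
\begin{equation}\label{weights}
\rho(t)=e^{K/(T-t)},\qquad\rho_0(t)=(T-t)^{3/2}e^{K/(T-t)},
\end{equation}
with $K=3/4$. As is pointed out there, this $\rho$ is unbounded and falls outside the theorem. For $\eps=0$, however, Section \ref{s2} needs \eqref{energy} only for states that vanish at time $T$. For these it follows from the convexity computation used in proofs of backward uniqueness; see Lees and Protter \cite{LP} and Agmon and Nirenberg \cite{AN}.

\begin{lemma}\label{convex}
Let $K>0$ and let $\rho,\rho_0$ be given by \eqref{weights}. There are constants $C$ and $M$ such that \eqref{energy} holds, with $\Lambda=L^2(Q_T)$, for every state such that $y(T)=0$.
\end{lemma}

\begin{proof}
The pair $(z,u)$ chosen in Lemma \ref{cont} for $\eps=0$ vanishes for $t>T/2$, so $\|\rho z\|_{L^2(Q_T)}+\|\rho_0u\|_{L^2(q_T)}\le C\|y_0\|$. Subtracting it, we may assume that $y_0=0$. Then $y\in X$ by \eqref{iso}.

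Let $\theta\in C^2([0,T])$ and $w:=e^\theta y$, so that $e^\theta(y_t+Ay)=w_t+(A-\theta')w$. Since $w(0)=w(T)=0$ and $2(w_t,Aw)=\frac{d}{dt}\int_\Om c\nabla w\cdot\nabla w$, we have
\[
\iint_{Q_T}e^{2\theta}|y_t+Ay|^2\ge2\iint_{Q_T}w_t\,(A-\theta')w=\iint_{Q_T}\theta''e^{2\theta}y^2 .
\]
For $0<\tau\le1$, put $s:=T+\tau-t$ and choose $e^{\theta}=h(s):=s^{3/2}e^{K/s}$. Then $\theta''=2Ks^{-3}-\frac32s^{-2}$. Using $y_t+Ay=v1_\omega-dy$, we get
\[
\iint_{Q_T}\Bigl(2K-\tfrac32s-2\|d\|_\infty^2s^3\Bigr)e^{2K/s}y^2\le2\iint_{q_T}h(s)^2v^2 .
\]
The bracket is at least $K$ for $s$ below some $s_0>0$. For $s_0\le s\le T+1$, both the bracket and $e^{2K/s}$ are bounded. Moreover, $h$ first decreases and then increases on $(0,\infty)$, with a positive minimum, so $h(s)\le\max\{h(T-t),h(T+1)\}\le C\rho_0(t)$. Hence, with constants independent of $\tau$,
\[
\iint_{Q_T}e^{2K/s}y^2\le C\iint_{q_T}\rho_0^2v^2+C\iint_{Q_T}y^2\le M^2\iint_{q_T}\rho_0^2v^2,
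\]
where the last step uses \eqref{iso}. Let $\tau\to0$ and apply monotone convergence.
\end{proof}

\begin{theorem}
Let $\eps=0$, $\eta>0$, $\Lambda=L^2(Q_T)$, and let $\rho,\rho_0$ be given by \eqref{weights} with any $K>0$. Then the conclusions of Theorem \ref{main} and Corollary \ref{cor} hold, with $M$ given by Lemma \ref{convex}.
\end{theorem}

\begin{proof}
The definitions and the proof of Lemma \ref{res} need only a lower bound on $\rho$. Estimate \eqref{energy} was applied to three states. The one in Lemma \ref{cont} vanishes at time $T$ by construction. Those in Theorem \ref{main} and Corollary \ref{cor} vanish at time $T$ by Lemma \ref{res}(b). Lemma \ref{convex} thus covers all three, and the proofs are otherwise unchanged.
\end{proof}

\begin{remark}
For unbounded $\rho$, some relation between the two weights is necessary. Keep $\eps=0$ and $\rho=e^{K/(T-t)}$, but take $\rho_0=1$. For small $\tau>0$, let $y=\zeta((T-t)/\tau)f(x)$, with nonzero $\zeta\in C_c^\infty(1,2)$ and $f\in C_c^\infty(\omega)$. Then \eqref{green} with $v=Ly$ gives $|b(\psi,\rho y)|\le C\tau^{-1}\|y\|_{L^2(Q_T)}\|\psi\|_\Phi$, whereas $\|\rho y\|_{L^2(Q_T)}\ge e^{K/(2\tau)}\|y\|_{L^2(Q_T)}$. Letting $\tau\to0$ shows that the inf-sup constant is zero.
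\end{remark}

\section{Concluding remarks and perspectives}\label{s4}

Identity \eqref{key} shows that the first equation of the mixed formulation is exactly the state equation together with its terminal condition. For this reason no abstract existence theorem is needed for the multiplier, and the choice of $\Lambda$ and $\rho$ matters only through \eqref{energy}. Controllability enters Theorem \ref{main} at one point, the continuity of $l$ when $\eps=0$.

Two questions of \cite{MS} are not treated here. One is the inf-sup property for Carleman weights that depend on $x$; the proof of Lemma \ref{convex} uses that the weight commutes with $A$. The other is a discrete inf-sup property that is uniform in the mesh size; the exact state need not belong to a finite element space, so our construction does not apply to it.

\section{Appendix: density of smooth functions}

We recall why $\Phi^0:=\{\psi\in C^2(\overline{Q_T}):\psi=0\text{ on }\Sigma_T\}$ is dense in $X$. Since $\|\psi\|_\Phi\le C\|\psi\|_X$, it follows that $\Phi^0$ and $X$ have the same completion. This serves only to match our spaces with those of \cite{MS}, where such a property is used tacitly to place the inf-sup test function in the completion.

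The expansion of $\psi\in X$ in Dirichlet eigenfunctions of $-\Delta$ converges in $X$, and its coefficients can be approximated in $H^1(0,T)$ by polynomials. It is therefore enough to approximate $f\in H^2(\Om)\cap H^1_0(\Om)$, in $H^2(\Om)$, by functions of $C^2(\overline\Om)$ that vanish on $\partial\Om$. A partition of unity and $C^2$ charts reduce this to two cases. If $f$ has compact support in $\Om$, mollify it. If $f$ is defined on a half-space, with bounded support and zero trace, its odd extension belongs to $H^2(\mathbb R^N)$. The convolutions of this extension with radial mollifiers are smooth and converge in $H^2$. They are odd, so they vanish on the boundary hyperplane.

\end{document}
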